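# A Short Proof of the Limit Theorems for Aggregated Gene Expression Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When gene expression levels are summed over many cells, the conditional independence relations among the sums are governed, in the limit, by the covariance matrix of a single cell. Chu derived this from two multivariate local limit theorems, one for densities and one for regular lattice distributions, each proved by the standard characteristic function method. This paper proves both by one short argument without Fourier analysis. The variance of a sample mean shows that a small shift hardly changes the distribution of a sum. Together with the ordinary central limit theorem, this bounds the uniform error $e_n$ of the normal approximation by $o(1)(1+e_{\lfloor n/2\rfloor})$, which forces $e_n\to0$. The argument works in every dimension and needs only second moments.

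## 1 Introduction

Many methods for learning a gene regulatory network read its structure from conditional independence relations. The network operates within a cell, but bulk measurements record totals over many cells, and summation can destroy conditional independence (Danks and Glymour 2001, Chu et al 2003, Luo et al 2026). Danks and Glymour argued informally that for large aggregates these relations should be decided by partial correlations. Convergence in distribution is too weak to justify this, because it does not control conditional distributions.

Chu (n.d.) supplied the stronger convergence. His main theorems (Theorems 3 and 4 of that paper) say that the densities, or the rescaled mass functions, of the normalized sums converge uniformly to a normal density. His Corollaries 1 and 2 draw the consequence for conditional independence. Here we prove all four statements under their original hypotheses. The work is done by one lemma and one recursive inequality.

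Section 2 fixes the notation and lists the facts we use. Section 3 reviews earlier proofs and the ideas we borrow. Section 4 states the results, and section 5 compares our proof with the earlier ones. All proofs are in the appendix.

## 2 Aggregation and two classes of distributions

Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. $k$ dimensional random vectors, one for each cell, with mean $\mu$ and nonsingular covariance matrix $\Sigma$. Let $g$ be the $N(0,\Sigma)$ density, and put

$$\mathbf S_n=\sum_{i=1}^n\mathbf X_i,\qquad \bar{\mathbf X}_n=\frac{\mathbf S_n-n\mu}{\sqrt n}.$$

The first class we consider consists of the distributions with bounded densities. The second is Chu's model for transcript counts.

**Definition 1.** *Suppose the $j$th coordinate of a random vector takes values in $\beta_j+d_j\mathbb Z$, with the span $d_j>0$ as large as possible, for $j=1,\dots,k$. The vector has a regular lattice distribution if, for each $j$, there are two points of positive probability that differ by $d_j$ in coordinate $j$ and agree in all other coordinates.*

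After a change of origin and units, the two classes can be described together. The vector $\mathbf X_1$ has a bounded density $p$ on a space $G$, in one of two cases:

**(A)** $G=\mathbb R^k$, with Lebesgue measure.

**(B)** $G=\mathbb Z^k$, with counting measure, and for each unit coordinate vector $u$ there is an $x$ with $p(x)>0$ and $p(x+u)>0$.

In both cases, for a positive integer $r$, the cube $Q_r=G\cap(0,r]^k$ has measure $r^k$. The density of $\mathbf S_n$ is the $n$-fold convolution $p_n$ of $p$, and

$$p_n(x)=E\,p_m(x-\mathbf S_{n-m}),\qquad x\in G,\quad 1\le m<n. \tag{1}$$

In particular, every $p_n$ is bounded.

The main argument uses two standard facts.

*Central limit theorem.* With the supremum taken over all boxes $R=\prod_j(s_j,t_j]$,

$$\Delta_n=\sup_R\Big|P(\bar{\mathbf X}_n\in R)-\int_R g\Big|\to0. \tag{2}$$

This is the uniform convergence of the distribution functions (van der Vaart 1998, Lemma 2.11 and Example 2.18), applied at the corners of $R$.

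*Continuity of translation.* If $p$ is integrable on $\mathbb R^k$, then $\int|p(x+u)-p(x)|\,dx\to0$ as $u\to0$ (Folland 1999, Proposition 8.5).

Two more facts serve only to put the results in Chu's form. A distribution with an integrable characteristic function has a bounded continuous density. And if probability densities converge pointwise to a probability density, then the distributions converge in total variation (Scheffé 1947).

## 3 Earlier proofs of the local limit theorems

The one dimensional theorems are due to Gnedenko; Szewczak and Weber (2022) survey the subject. The simplest proof we know that covers both classes in every dimension is the characteristic function proof. Chu follows the version in Feller (1971, section XV.5).

Another line of work deduces a local theorem from the central limit theorem and a smoothness estimate. For integer valued variables, McDonald (1979) and Davis and McDonald (1995) obtain smoothness by extracting Bernoulli variables from the summands. Röllin and Ross (2015) combine bounds on second differences with Landau–Kolmogorov inequalities. For densities, Boos (1985) assumes boundedness and equicontinuity.

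Our proof belongs to this second line, and it borrows three ideas.

1. Inequality (5) below is a known type of shift bound (see Mattner and Roos 2007). Our derivation is the exchangeable pair argument of Röllin and Ross (2015, Theorem 3.6), written out for a Metropolis update of one summand.
2. Comparing a point probability with its average over a short interval is the idea behind Mukhin's criterion for the local limit theorem (see Weber 2022).
3. Hebisch and Saloff-Coste (1993) bound the increments of a convolution power by the maximum of an earlier power, and iterate, to obtain upper bounds for random walks on groups.

What we add is to run the iteration on the error of the normal approximation itself. Boundedness and convergence then follow from the same inequality, and no separate estimate of $\sup p_n$ is needed. We have not found this argument in the literature.

## 4 Densities and conditional independence of large sample sums

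We begin with the fact that a shift much smaller than $\sqrt n$ has little effect on the distribution of $\mathbf S_n$.

**Lemma 1.** *In case (A) or (B), there is a constant $C$ such that, for all positive integers $n,r$, all $h\in Q_r$, and all bounded measurable $F$ on $G$,*

$$|EF(\mathbf S_n+h)-EF(\mathbf S_n)|\le \frac{Cr}{\sqrt n}\,\sup|F|.$$

Now divide the cells into two halves. One half supplies a bounded density $F$, and the lemma is applied to the other half. This makes $p_n$ nearly constant on small cubes, and the central limit theorem identifies its average on each cube. The result is the following theorem.

**Theorem 1.** *In case (A) or (B),*

$$e_n=\sup_{x\in G}\Big|n^{k/2}p_n(x)-g\Big(\frac{x-n\mu}{\sqrt n}\Big)\Big|\to0.$$

Chu's two theorems are Theorem 1 in the original units.

**Theorem 2 (Chu's Theorems 3 and 4).** *Let $\mu=0$.*

*(a) If $\mathbf X_1$ has a bounded density, then the $\bar{\mathbf X}_n$ have bounded densities converging uniformly to $g$. This holds in particular if the characteristic function of $\mathbf X_1$ is integrable, and the densities are then continuous.*

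*(b) If $\mathbf X_1$ has a regular lattice distribution, and $\Lambda_n=n^{-1/2}\prod_j(n\beta_j+d_j\mathbb Z)$ is the lattice carrying $\bar{\mathbf X}_n$, then*

$$\sup_{y\in\Lambda_n}\Big|\frac{n^{k/2}}{d_1\cdots d_k}P(\bar{\mathbf X}_n=y)-g(y)\Big|\to0. \tag{3}$$

Chu prints (3) without the absolute value and without restricting $y$. That form follows, since the difference is negative off $\Lambda_n$.

We turn to conditional independence. Write $\|P-Q\|$ for total variation distance. For a distribution $P$ on the plane with marginals $P'$ and $P''$, let

$$D(P)=\|P-P'\times P''\|.$$

Following Chu, we condition a lattice vector on a value $z$ by first rounding each coordinate of $z$ to the nearest lattice value, with ties rounded down.

**Corollary 1 (Chu's Corollaries 1 and 2).** *Let $(X_i,Y_i,\mathbf Z_i)$ be i.i.d. $k+2$ dimensional vectors with mean $0$ and nonsingular covariance matrix $\Sigma$, and let $(U,V,\mathbf W)$ be $N(0,\Sigma)$. Suppose that either*

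*(a) $(X_1,Y_1,\mathbf Z_1)$ and $\mathbf Z_1$ have bounded densities, or*

*(b) $(X_1,Y_1,\mathbf Z_1)$ has a regular lattice distribution.*

*Let $P_{n,z}$ be the distribution of $(\bar X_n,\bar Y_n)$ given $\bar{\mathbf Z}_n=z$, and $P_z$ that of $(U,V)$ given $\mathbf W=z$. Then $D(P_{n,z})\to D(P_z)$ for almost every $z$ under the distribution of $\mathbf W$.*

The distributions $P_z$ are translates of one bivariate normal distribution. So the limit does not depend on $z$, and it vanishes exactly when the partial correlation of $X_1$ and $Y_1$ given $\mathbf Z_1$ is zero. In this sense the covariance matrix alone decides how much conditional dependence remains in a large aggregate. (Chu's appendix restates his Corollary 2 with limit $0$, which requires zero partial correlation. We prove the general statement of his section 4.)

## 5 Comparison with the earlier proofs

Let $\phi$ be the characteristic function of $\mathbf X_1$, and take $\mu=0$. The standard proof starts from the central limit theorem in the form $\phi(t/\sqrt n)^n\to\exp(-t^T\Sigma t/2)$. To obtain Theorem 2 it then needs:

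- inversion formulas for the sums, one on $\mathbb R^k$ and one on the lattice;
- a Gaussian upper bound for $|\phi|$ near the origin;
- a proof, for each class, that $|\phi|<1$ on the rest of the domain of integration;
- the Riemann–Lebesgue theorem and compactness, to make that bound uniform;
- square integrability of $\phi$, to reach bounded densities;
- a division of the inversion integral into frequency ranges.

Our proof uses none of these steps. In their place it uses the variance of a sample mean, the continuity of translation, and an induction. The two classes differ only in the choice of small steps at the end of the proof of Lemma 1. A characteristic function appears only because Chu states one hypothesis in terms of it. Compared with the probabilistic proofs of section 3, we need no Bernoulli decomposition, binomial estimate, second difference, or interpolation inequality, and we cover densities and all dimensions at once.

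The difficulty has not been moved into (2). That statement holds for every distribution with nonsingular covariance, including those for which Theorem 1 fails, such as a fair $\pm1$ variable on $G=\mathbb Z$. It can itself be proved without characteristic functions, by Lindeberg's replacement method.

The price is the rate. Our proof gives $e_n=O(\Delta_n^{1/(k+1)}+n^{-1/2})$, while characteristic functions give sharp rates under higher moment assumptions. Chu's theorems assert no rate, so they are recovered in full.

## 6 Appendix: Proofs

Below, $C$ denotes a finite constant that depends only on the distribution of $\mathbf X_1$ and may change from line to line.

**Lemma 1.** *In case (A) or (B), $|EF(\mathbf S_n+h)-EF(\mathbf S_n)|\le Cr\sup|F|/\sqrt n$ for all $h\in Q_r$ and all bounded measurable $F$.*

Proof: For $u\in G$, let $w(u)=\int_G\min\{p(x),p(x+u)\}\,dx$, and put

$$a(x)=\frac{\min\{p(x),p(x+u)\}}{p(x)},\qquad b(x)=\frac{\min\{p(x-u),p(x)\}}{p(x)},$$

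with $0/0=0$. Since $a(x)p(x)=b(x+u)p(x+u)$, translating the variable $\mathbf X_i$ by $u$ gives

$$E[F(\mathbf S_n+u)\,a(\mathbf X_i)]=E[F(\mathbf S_n)\,b(\mathbf X_i)],\qquad i=1,\dots,n. \tag{4}$$

Let $\bar a$ and $\bar b$ be the averages of $a(\mathbf X_i)$ and $b(\mathbf X_i)$ over $i\le n$. Each has mean $w=w(u)$, and variance at most $1/(4n)$ because $0\le a,b\le1$. Averaging (4) over $i$ and using the Cauchy–Schwarz inequality, we get

$$
\begin{aligned}
w\,|EF(\mathbf S_n+u)-EF(\mathbf S_n)|
&=\big|E[F(\mathbf S_n+u)(w-\bar a)]+E[F(\mathbf S_n)(\bar b-w)]\big|\\
&\le\frac{\sup|F|}{\sqrt n}.
\end{aligned}
\tag{5}
$$

Next, there are constants $c>0$ and $L$ such that every $h\in Q_r$ is a sum of at most $Lr$ steps $u$ with $w(u)\ge c$. In case (B), use the unit coordinate vectors, with $L=k$. In case (A), $w(u)=1-\frac12\int|p(x+u)-p(x)|\,dx\to1$ as $u\to0$. So choose an integer $L$ with $w\ge\frac12$ on $(0,1/L]^k$, and use $Lr$ equal steps.

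Apply (5) at each step, to the corresponding translate of $F$, and add. This proves the lemma with $C=L/c$. □

**Theorem 1.** *In case (A) or (B), $e_n\to0$.*

Proof: For $n\ge2$, put

$$m=\lfloor n/2\rfloor,\qquad r=1+\big\lfloor\sqrt n\,\Delta_n^{1/(k+1)}\big\rfloor,\qquad \eta_n=r/\sqrt n.$$

Then $\Delta_n\le\eta_n^{k+1}$, and $\eta_n\to0$ by (2). Since $m\ge n/3$ and $g$ is bounded, the definition of $e_m$ gives $n^{k/2}\sup p_m\le C(1+e_m)$.

Fix $x\in G$. For $h\in Q_r$, apply Lemma 1 to $\mathbf S_{n-m}$ with $F(s)=p_m(x+h-s)$. By (1), and because $n-m\ge n/2$,

$$|n^{k/2}p_n(x)-n^{k/2}p_n(x+h)|\le C\eta_n(1+e_m). \tag{6}$$

Let $y=(x-n\mu)/\sqrt n$ and $R=y+(0,\eta_n]^k$. The average of $n^{k/2}p_n(x+h)$ over $h\in Q_r$ is exactly $\eta_n^{-k}P(\bar{\mathbf X}_n\in R)$. This is within $\eta_n^{-k}\Delta_n\le\eta_n$ of the average of $g$ over $R$. That average is within $C\eta_n$ of $g(y)$, since $g$ has a bounded gradient. So averaging (6) over $h$, and taking the supremum over $x$, gives

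$$e_n\le C\eta_n\,(1+e_{\lfloor n/2\rfloor}). \tag{7}$$

Choose $N\ge1$ such that $C\eta_n\le\frac12$ for $n>N$. Let $M=\max(1,e_1,\dots,e_N)$, which is finite because each $p_n$ is bounded. By (7) and induction, $e_n\le M$ for all $n$. Hence $e_n\le C\eta_n(1+M)\to0$. □

**Theorem 2.** *For $\mu=0$, the densities in (a) and the rescaled mass functions in (b) converge uniformly to $g$. The densities are bounded, and they are continuous if the characteristic function is integrable.*

Proof: (a) The density of $\bar{\mathbf X}_n$ is $n^{k/2}p_n(\sqrt n\,y)$, so this is case (A) of Theorem 1. If the characteristic function is integrable, $p$ can be taken bounded and continuous. Then so is $p_n$, by (1) with $m=1$ and bounded convergence.

(b) Let $H=\mathrm{diag}(d_1,\dots,d_k)$ and $\beta=(\beta_1,\dots,\beta_k)$. The vectors $H^{-1}(\mathbf X_i-\beta)$ satisfy (B). Their centered and normalized sum is $H^{-1}\bar{\mathbf X}_n$, and its limiting normal density at $H^{-1}y$ is $d_1\cdots d_k\,g(y)$. Apply Theorem 1 and divide by $d_1\cdots d_k$. □

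**Corollary 1.** *Under hypothesis (a) or (b), $D(P_{n,z})\to D(P_z)$ for almost every $z$.*

Proof: For distributions $P$ and $Q$ on the plane, the triangle inequality gives

$$|D(P)-D(Q)|\le\|P-Q\|+\|P'-Q'\|+\|P''-Q''\|\le3\|P-Q\|. \tag{8}$$

Let $g$ and $q$ be the densities of $(U,V,\mathbf W)$ and $\mathbf W$. Both are continuous and positive.

(a) By Theorem 2(a), the densities $f_n$ of $(\bar X_n,\bar Y_n,\bar{\mathbf Z}_n)$ and $q_n$ of $\bar{\mathbf Z}_n$ converge everywhere to $g$ and $q$. For $z$ outside one Lebesgue null set, $P_{n,z}$ has density $f_n(\cdot,\cdot,z)/q_n(z)$ whenever $q_n(z)>0$, and hence for all large $n$. These densities converge pointwise to $g(\cdot,\cdot,z)/q(z)$, the density of $P_z$. Scheffé's theorem and (8) give the result.

(b) The vector $\mathbf Z_1$ also has a regular lattice distribution, as we see by dropping the first two coordinates from the relevant pairs of points in Definition 1. For both $(\bar X_n,\bar Y_n,\bar{\mathbf Z}_n)$ and $\bar{\mathbf Z}_n$, spread the mass of each lattice point uniformly over the box of points that round to it, as Chu does. Call the resulting densities $f_n$ and $q_n$. The boxes shrink to points, so by (3) these densities converge everywhere to $g$ and $q$.

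For every $z$ and all large $n$, we therefore have $q_n(z)>0$, and $f_n(\cdot,\cdot,z)/q_n(z)$ is the density of the distribution $\tilde P_{n,z}$ obtained by spreading $P_{n,z}$ in the same way. As in (a), $D(\tilde P_{n,z})\to D(P_z)$. Spreading preserves total variation distances, and it commutes with taking marginals and products. Hence $D(\tilde P_{n,z})=D(P_{n,z})$.

If $\mathbf Z_1$ is empty, both arguments apply with $q_n=q=1$. □

## Reference

- Boos, D. (1985), "A converse to Scheffé's theorem", *Annals of Statistics* **13**: 423–427.
- Chu, T. (n.d.), "Limitations of Statistical Learning from Gene Expression Data", Institute for Human and Machine Cognition, University of West Florida.
- Chu, T., Glymour, C., Scheines, R., & Spirtes, P. (2003), "A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays", *Bioinformatics* **19**: 1147–1152.
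- Danks, D., & Glymour, C. (2001), "Linearity properties of Bayes nets with binary variables", *Proceedings of the Conference on Uncertainty in Artificial Intelligence*; arXiv:1301.2263.
- Davis, B., & McDonald, D. (1995), "An elementary proof of the local central limit theorem", *Journal of Theoretical Probability* **8**: 693–701.
- Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II (2nd ed.), New York: Wiley.
- Folland, G. (1999), *Real Analysis* (2nd ed.), New York: Wiley.
- Hebisch, W., & Saloff-Coste, L. (1993), "Gaussian estimates for Markov chains and random walks on groups", *Annals of Probability* **21**: 673–709.
- Luo, G., Sun, B., & Zhang, K. (2026), "On the recoverability of causal relations from bulk gene expression data", arXiv:2606.00568.
- Mattner, L., & Roos, B. (2007), "A shorter proof of Kanter's Bessel function concentration bound", *Probability Theory and Related Fields* **139**: 191–205.
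- McDonald, D. (1979), "On local limit theorem for integer valued random variables", *Theory of Probability and Its Applications* **24**: 613–619.
- Röllin, A., & Ross, N. (2015), "Local limit theorems via Landau–Kolmogorov inequalities", *Bernoulli* **21**: 851–880.
- Scheffé, H. (1947), "A useful convergence theorem for probability distributions", *Annals of Mathematical Statistics* **18**: 434–438.
- Szewczak, Z., & Weber, M. (2022), "Classical and almost sure local limit theorems", arXiv:2208.02700.
- van der Vaart, A. (1998), *Asymptotic Statistics*, Cambridge, UK: Cambridge University Press.
- Weber, M. (2022), "On Mukhin's necessary and sufficient condition for the validity of the local limit theorem", arXiv:2209.07968.
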